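# Sharing Train Tracks with Gaps: The Price of Supporting Several Cars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuszmaul showed that a train car with $n$ wheels in each of its end quarters can run on a track of density $O(\log n/n)$. His construction serves the two quarters separately, at the cost of a constant factor. We determine how much can be saved by serving them together, and more generally by making $m$ wheel arrangements share one track.

Define the price of a collection of arrangements to be $n$ times its optimal track density. For fixed $m$, prices are monotone, subadditive, and between $1$ and $(1+o(1))\ln n$. We show that these are the only constraints: every set function that obeys them occurs, up to a factor $1+o(1)$. In particular, the factor of $2$ for the two quarters cannot be improved. This remains true when the front quarter is the mirror image of the rear.

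We then show that $m$ arrangements, each of which tiles the integers, can together require density $(1-o(1))\min\{m,\ln(mn)\}/n$, which is optimal. In contrast, any $o(\sqrt{n/\log n})$ evenly spaced arrangements can share a track of density $(1+o(1))/n$.

---

**Two Quarters, One Track.** Picture a railway that has just learned from [8] that most of its track is unnecessary. A train stays up as long as one rear wheel and one front wheel are resting on pillars. So the railway designs a sparse set of pillars for the rear wheels, designs another for the front wheels, and builds both. Then the accountant asks why it has paid for two tracks. Couldn't one set of pillars do most of both jobs?

To make the question precise, call a finite nonempty set $C\subseteq\mathbb Z$ of wheel positions a ***car***, and a set $T\subseteq\mathbb Z$ of pillar positions a ***track***. The track ***supports*** the car if $(C+k)\cap T\ne\emptyset$ for every integer $k$. A ***fleet*** is a finite list of cars. The two quarters in [8] thus form a fleet of two.

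Write $[a]=\{0,\dots,a-1\}$. The density of $T$ is $\limsup_{\ell\to\infty}|T\cap[\ell]|/\ell$, and $\tau(\mathcal F)$ is the infimum of the densities of tracks that support every car in a fleet $\mathcal F$. Given $n$-wheel cars $C_1,\dots,C_m$, the ***price*** of a nonempty set $S\subseteq\{1,\dots,m\}$ is
$$p(S)=n\cdot\tau(\{C_i: i\in S\}).$$

**The Basic Observation: Good Cars Can Disagree.** The cars $\{0,1\}$ and $\{0,2\}$ each run on a track of density $1/2$. On a shared track, any two missing pillars must be at least $3$ apart, so the density rises to $2/3$.

How bad can such disagreements get? Four laws are easy to see.

1. $p(S)\ge1$, since a pillar supports a given car in only $n$ positions.
2. $p(S)\le p(S')$ whenever $S\subseteq S'$.
3. $p(S\cup S')\le p(S)+p(S')$, since we can build both tracks.
4. $p(S)\le1+\ln(mn)$.

The last is the alteration argument of [8, 10]. Install each pillar with probability $\ln(mn)/n$, and then add a pillar wherever a car falls through. A given car falls at a given position with probability at most $1/(mn)$.

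Call any function satisfying the first three laws a ***price list***.

**Paper Outline.** Section 1 shows that, for fixed $m$, there is no fifth law: every price list bounded by $\ln n$ is asymptotically the price list of some fleet. Section 2 lets $m$ grow and finds the worst-case density, with its leading constant, for fleets of individually perfect cars. Section 3 gives two limits on such constructions. Evenly spaced cars cannot produce these examples, and some price lists stop being realizable at about $2\log_2n$ cars.

For one car, the problem is the classical one of covering $\mathbb Z$ by translates of a set [9]. Newman [10] proved that the worst price is $(1+o(1))\ln n$, and Bollobás, Janson and Riordan [2] refined and extended this. Newman's theorem is the case of Theorem 1.3 with one car and price $\ln n$. We know of no earlier work determining the price of sharing. In a related continuous problem, sharing is free: two lattices of equal covolume have a common measurable fundamental domain [6]. The form of Theorem 1.3 follows Drucker [4], who showed that monotonicity and subadditivity essentially characterize the joint costs of tasks in the decision tree model.

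Throughout, $0<\epsilon\le1/20$ is fixed and $n$ is large. We use two elementary facts. First,
$$1-x\ge e^{-(1+\epsilon)x}\quad\text{for }0\le x\le\epsilon. \tag{1}$$
Second, if any two of the sets $A_1,\dots,A_h$ share at most one point, then
$$|A_1\cup\dots\cup A_h|\ge\sum_j\big(|A_j|-h/2\big). \tag{2}$$

## 1 Fleets with Arbitrary Price Lists

We choose the tracks first and the cars second. Each set $S$ gets an intended track of the right density. Car $i$ is then built to run on the intended tracks of the sets containing $i$, and to fall through every sparse track that does not locally contain one of them.

### 1.1 A Randomized Construction of Picky Cars

Fix an integer constant $L\ge2/\epsilon$ and put $f=Ln$. A ***stretch*** is an interval of $f+n$ integers. Suppose we are given a family of nonempty subsets of $[f]$, called ***lines***. These will be the views of the intended tracks from on board the car. Assume that each line has at most $\ln^2n$ points, and that each point lies on at most $D$ lines.

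A car is ***$r$-picky*** if, in every track that supports it, every stretch with at most $r$ pillars has a translate of a line among its pillars. We want a picky car with $n$ wheels that meets every line.

Choose $R\subseteq[f]$ by including each point independently with probability $\alpha$. Let $U$ be the union of $R$ and all the lines that miss $R$. Then $U$ meets every line, and our car will be a subset of $U$. The analysis is a union bound over small sets of pillars, as in [2, 8, 10]; see also the universal sets of [1]. To handle the added lines, we use a correlation inequality.

**Theorem 1.1 (Harris '60 [7]).** *Let $R$ be a random subset of a finite set, with points included independently. If each of the events $E_1,\dots,E_h$ is preserved by adding points to $R$, then $\Pr[\bigcap_jE_j]\ge\prod_j\Pr[E_j]$.*

Call $P\subseteq[f+n]$ ***line-free*** if it contains no translate of a line. Fix a line-free $P$ with $|P|\le r$, where $r\ge1$. For $t\in[n]$, let $Q=(P-t)\cap[f]$, and let $E_t$ be the event that $Q\cap U=\emptyset$.

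This event occurs exactly when $R$ misses $Q$ and also meets $A\setminus Q$ for every line $A$ that meets $Q$. The first condition is independent of the others, so Theorem 1.1 gives
$$\Pr[E_t]\ge(1-\alpha)^{|Q|}\prod_{A:\,A\cap Q\ne\emptyset}\Big(1-(1-\alpha)^{|A\setminus Q|}\Big). \tag{3}$$
Each set $A\setminus Q$ is nonempty because $P$ is line-free. Let $\pi$ be a lower bound on the right side of (3), valid for all such $P$ and $t$.

Put $\Delta=1+D\ln^2n$. The event $E_t$ depends only on the coin flips in $Q$ and on the lines meeting $Q$, and there are at most $r\Delta$ of these flips. Each flip is used in this way by at most $r\Delta$ values of $t$. So we can greedily select at least $n/(r\Delta)^2$ values of $t$ that use disjoint sets of flips. It follows that
$$\Pr[\text{no }E_t\text{ occurs}]\le\exp\big(-\pi n/(r\Delta)^2\big).$$

There are at most $(f+n+1)^r$ choices of $P$. Suppose that
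$$\pi n\ge(r\Delta)^2\big(r\ln(f+n+1)+2\big). \tag{4}$$
Then, with probability at least $1-e^{-2}$, every line-free $P$ of size at most $r$ misses $U+t$ for some $t\in[n]$. Since $U+t\subseteq[f+n]$, every car contained in $U$ is then $r$-picky.

It remains to choose $\alpha$ so that (4) holds and some set of at most $n$ points of $U$ meets every line. We give two ways to do this.

**The dense choice.** Suppose that every line meets $I=[\lfloor(1-\epsilon)n\rfloor]$, that $r$ is a constant, and that $D\le n^{1/(r+3)}$. Take $\alpha=1-\eta$, where $\eta=\epsilon/(10D)$.

The product in (3) has at most $Dr$ factors, each at least $1-\eta$. We may therefore take $\pi=(\eta/2)^r$. The left side of (4) is $\Omega(nD^{-r})$ and the right side is $O(D^2\log^5n)$, so (4) holds.

By Markov's inequality, $|I\setminus R|\le\epsilon n/D$ with probability at least $0.9$. In that case at most $\epsilon n$ lines miss $I\cap R$. Take $I\cap R$ together with one point of $U$ from each of those lines. This set has at most $n$ points and meets every line.

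**The sparse choice.** Suppose that $D$ is a constant, that there are at most $n$ lines, and that each line has at least $G$ points, for a large constant $G$. One point of $U$ from each line gives the small set that we need. Take $\alpha=(1+\epsilon)/L$ and $r=(1-4\epsilon)L\ln n$.

Put $\gamma=\epsilon/(LD)$, and take $G$ large enough that
$$1-(1-\alpha)^{G/2}\ge e^{-\gamma}\qquad\text{and}\qquad\alpha\ge e^{-\gamma G/2}.$$
Then the factor for $A$ in (3) is at least $e^{-\gamma|A\cap Q|}$. This follows from the first inequality if at most half of $A$ lies in $Q$, and from the second otherwise. Since $\sum_A|A\cap Q|\le Dr$ and $\alpha\le\epsilon$, inequality (1) lets us take
$$\pi=e^{-(1+4\epsilon)r/L}=n^{-1+16\epsilon^2}.$$
The right side of (4) is polylogarithmic in $n$, so (4) holds.

For either choice, $\mathbb E|R|\ge(1+\epsilon)n$, so Chebyshev's inequality gives $|U|\ge n$ with probability $1-o(1)$. All the desired events therefore hold together with positive probability. Padding our small set with points of $U$ until it has exactly $n$ wheels, we have proved the following.

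**Lemma 1.2.** *For large $n$, there is an $r$-picky car $C\subseteq[f]$ that has $n$ wheels and meets every line, in each of these cases:*

*(a) Every line meets $I$, the number $r\ge1$ is constant, and $D\le n^{1/(r+3)}$.*

*(b) $D$ is constant, there are at most $n$ lines, each has at least $G(\epsilon,L,D)$ points, and $r=(1-4\epsilon)L\ln n$.*

### 1.2 Matching a Price List

Fix $m$, and let $g$ be a price list with values in $[1,\ln n]$. Set $g(\emptyset)=0$, $L=\lceil2m/\epsilon\rceil$ and $D=2^m$. Let $G\ge2^m$ be a constant large enough for Lemma 1.2(b).

By the prime number theorem, we can choose distinct primes $q_S$, one for each nonempty $S$, with
$$(1-2\epsilon)\frac n{g(S)}\le q_S\le(1-\epsilon)\frac n{g(S)}.$$
The intended track for $S$ is $q_S\mathbb Z$. An ***$S$-line*** is the intersection of $[f]$ with a residue class modulo $q_S$. Each $S$-line meets $I$, has $O(\log n)$ points, and has at least $\lfloor f/q_S\rfloor\ge Lg(S)$ points. For $S\ne S'$, translates of an $S$-line and an $S'$-line share at most one point, because $q_Sq_{S'}>f$.

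We build $C_i$ from Lemma 1.2, using the $S$-lines for all $S\ni i$.

- If $g(\{i\})<G$, call car $i$ ***cheap***, and use part (a) with $r=LmG/\epsilon$.
- Otherwise call it ***expensive***, and use part (b). This applies because $g(S)\ge G$ for all $S\ni i$. Each line thus has at least $G$ points, and there are at most $2^mn/G\le n$ lines.

If $i\in S$, then $C_i$ meets every residue class modulo $q_S$, so $q_S\mathbb Z$ supports it. Hence
$$p(S)\le n/q_S\le(1+5\epsilon)g(S).$$

For the lower bound, let $T$ support every car in $S$. Suppose that some stretch of $T$ has fewer than $(1-4\epsilon)Lg(S)$ pillars.

If $g(S)\le mG/\epsilon$, let $S^*=S$. Otherwise, let $S^*$ consist of the expensive cars in $S$. By subadditivity, removing the cheap cars lowers $g$ by at most $mG$. So in both cases $g(S^*)\ge(1-\epsilon)g(S)$, and the stretch is sparse enough for the pickiness of every car in $S^*$ to apply.

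The pillars in the stretch therefore include translates of an $S_1$-line, …, an $S_h$-line, for some $h\le m$ distinct sets $S_1,\dots,S_h$ that cover $S^*$. By (2), the number of pillars is at least
$$\sum_j\big(Lg(S_j)-h/2\big)\ge(1-\epsilon)L\sum_jg(S_j)\ge(1-\epsilon)Lg(S^*)\ge(1-2\epsilon)Lg(S). \tag{5}$$
The middle inequality uses subadditivity and monotonicity. This contradicts our choice of stretch. Every stretch has length $(L+1)n$, so
$$p(S)\ge(1-4\epsilon)\frac L{L+1}\,g(S)\ge(1-5\epsilon)g(S).$$

If $g$ is bounded by an integer constant $K$, the same argument allows $m$ to grow. Take $L=\lceil2K/\epsilon\rceil$ and $r=LK$, and assume $2^m\le n^{1/(r+3)}$. There are still enough primes. Build every car from Lemma 1.2(a), and always take $S^*=S$. If $h>K$, keep only $K$ of the sets $S_j$, whose values already sum to at least $K\ge g(S)$. The first inequality in (5) then gives the same contradiction.

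We have arrived at the main result.

**Theorem 1.3.** *Fix $m$ and $\delta>0$, and let $n$ be sufficiently large. For every price list $g$ on $\{1,\dots,m\}$ with values at most $\ln n$, there are cars $C_1,\dots,C_m$, each with $n$ wheels and length $O_{m,\delta}(n)$, such that*
$$(1-\delta)g(S)\le p(S)\le(1+\delta)g(S)\quad\text{for every nonempty }S.$$
*For price lists bounded by a constant $K$, such cars exist whenever $n\ge n_0(K,\delta)$ and $m\le c\log_2n$, where $c=c(K,\delta)>0$.*

Conversely, for any fleet of fixed size, $\min\{p,\ln n\}$ is a price list within a factor $1+o(1)$ of $p$. The theorem therefore describes all possible prices asymptotically. For instance, the rear quarter, the front quarter and the whole train car can have prices $a$, $b$ and $c$ precisely when
$$a,b\ge1\qquad\text{and}\qquad\max\{a,b\}\le c\le\min\{a+b,\ln n\},$$
up to factors of $1+o(1)$. There is also a fleet of a hundred cars in which any ninety-nine have price $1+o(1)$, while all hundred have price $2-o(1)$.

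### 1.3 A Symmetric Train Car

One might hope that sharing is easier when the front quarter is the mirror image of the rear. To defeat this, we choose an intended track that looks very different from its own reflection.

Put $L=\lceil2/\epsilon\rceil$, $b=3L$ and $q=\lfloor(1-2\epsilon)n\rfloor$, and let
$$T_0=\{jq+2^{\,j\bmod b}: j\in\mathbb Z\}.$$
This track has period $bq$, and consecutive pillars are $q\pm O(1)$ apart. Take as lines the sets $(T_0-k)\cap[f]$ for $k\in[bq]$. Each line meets $I$ and has between $L$ and $2L$ points, and each point lies on at most $b$ lines. Lemma 1.2(a) gives a $2L$-picky car $C$ that is supported by $T_0$.

Suppose $T$ supports both $C$ and $-C$. Then both $T$ and $-T$ support $C$. So a stretch of $T$ with at most $2L$ pillars contains a translate of a line and a translate of a reflected line.

The common points of these two sets correspond to solutions of $u+v=z$, where $u,v\in T_0$ and $z$ is fixed. Let $j,j'$ be the indices of $u,v$. Reducing modulo $q$ determines $2^{j\bmod b}+2^{j'\bmod b}$, which leaves at most two possibilities for $j\bmod b$. A line uses fewer than $b$ consecutive indices, so there are at most two common points.

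Every stretch of $T$ thus has at least $2L-2$ pillars, and $T$ has density at least $(2-2\epsilon)/n$. Since $\epsilon$ was arbitrary, we obtain:

**Theorem 1.4.** *There are $n$-wheel cars $C$ with $\tau(\{C\})=(1+o(1))/n$ and $\tau(\{C,-C\})=(2-o(1))/n$.*

## 2 A Matching Lower Bound for Perfect Cars

Call a car ***perfect*** if some track supports exactly one of its wheels at every position. Equivalently, the car tiles $\mathbb Z$ by translations. Such a track has density $1/|C|$.

Consider $m$ perfect cars with at least $n$ wheels each. Building all their tracks takes density at most $m/n$. Ignoring their structure and using alterations takes density at most $(1+\ln(mn))/n$. We show that the better of these two strategies is asymptotically optimal.

Assume $\ln m=o(n/\ln n)$, and set
$$M=\min\{m,\lfloor\ln(mn)\rfloor\},\quad L=\lceil3M/\epsilon^2\rceil,\quad w=\lceil(1+2\epsilon)Ln\rceil,\quad r=(1-2\epsilon)LM.$$
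Choose $M$ distinct primes in $[n,(1+\epsilon)n]$. Assign one prime to each car, using each prime at least $m/(2M)$ times.

A car with prime $q$ has one wheel for each $a\in[q]$, placed uniformly at random in
$$\{a,\ a+q,\ \dots,\ a+(L-1)q\}.$$
All choices are independent. Each car is a complete residue system modulo its prime, so it is perfect.

Fix $P\subseteq[w]$ with $|P|\le r$. We will show that, with overwhelming probability, some car falls through $P$.

A ***class*** is the part of $P$ in one residue class modulo one of the $M$ primes. Different classes share at most one point, since $w<n^2$. Call a class ***full*** if it has at least $L$ points, and ***heavy*** if it has more than $\epsilon L$ points.

If $h\le M$ of the primes have a full class, then (2) gives $(1-\epsilon)hL\le r$, so $h\le(1-\epsilon)M$. There are also fewer than $2M/\epsilon$ heavy classes in total. Otherwise we could apply (2) to $\lceil2M/\epsilon\rceil\le\epsilon L$ of them and get $|P|\ge LM>r$. By averaging, some prime $q$ has no full class and at most $2/\epsilon^2$ heavy classes.

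Take a car $C$ with prime $q$ and a shift $t\in[n]$. Note that $C+t\subseteq[w]$. The set $C+t$ avoids a class of size $x$ modulo $q$ with probability at least $1-x/L$, independently over the classes. For a heavy class this is at least $1/L$, and for the others we use (1). Thus
$$\Pr[(C+t)\cap P=\emptyset]\ge L^{-2/\epsilon^2}e^{-(1+\epsilon)r/L}\ge L^{-2/\epsilon^2}(mn)^{-(1-\epsilon)}.$$

This event depends only on the wheels whose residues lie in $P-t$. Two shifts involve a common wheel only if their difference lies in $P-P$ modulo $q$. Since $n\le q$, we can select at least $n/r^2$ shifts that give independent events. Doing so for each car with prime $q$, we get
$$\Pr[\text{no car falls through }P]\le\exp\left(-\frac{(mn)^\epsilon}{2Mr^2L^{2/\epsilon^2}}\right).$$

There are at most $(w+1)^r\le e^{2r\ln n}$ choices of $P$. Each of $M$, $L$ and $r$ is polylogarithmic in $mn$, so the union bound tends to zero. Hence there is a fleet for which every supporting track has more than $r$ pillars in every interval of length $w$. Such a track has density at least $r/w\ge(1-5\epsilon)M/n$. Letting $\epsilon$ tend to zero gives the following.

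**Theorem 2.1.** *Let $m=m(n)\ge1$ satisfy $\ln m=o(n/\ln n)$. Over all fleets $\mathcal F$ of $m$ perfect cars with at least $n$ wheels each,*
$$\sup_{\mathcal F}\tau(\mathcal F)=(1+o(1))\,\frac{\min\{m,\ \ln(mn)\}}n.$$
*The lower bound is attained by cars with $(1+o(1))n$ wheels.*

So about $\ln n$ perfect cars can need as much track as the worst possible single car.

## 3 Two Limits on Building Bad Fleets

Both results in this section follow from one principle: up to a small error, the price of a fleet depends only on the short linear relations among its wheel positions.

### 3.1 Copying a Track with Min-Hash

Let $m\le n$ and $s\le n^2$, and fix nonempty sets $B_1,\dots,B_m\subseteq\{0,\dots,n\}^s$. Each $x\in\mathbb Z^s$ gives a fleet $\mathcal F(x)$, whose cars are $\{b\cdot x:b\in B_i\}$. A ***short relation*** of $x$ is a vector $k\in\mathbb Z^s$ with $\|k\|_\infty\le n^8$ and $k\cdot x=0$.

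Suppose $y\in\mathbb Z^s$ satisfies every short relation of $x$. We will copy a track for $\mathcal F(y)$, piece by piece, into a track for $\mathcal F(x)$. The pieces come from a standard ball-growing argument combined with min-hashing [3].

Let $Z_\rho=\{k\cdot x:k\in\mathbb Z^s,\ \|k\|_\infty\le\rho\}$. Then $\ln|Z_{2n^7}|\le s\ln(4n^7+1)\le n^3$. Going from radius $0$ to radius $2n^7$ takes $n^6$ steps of size $2n$, and one of these steps must have little growth. That is, some $\rho$ with $n\le\rho\le2n^7$ satisfies
$$|Z_{\rho-n}|\ge(1-n^{-3})|Z_{\rho+n}|. \tag{6}$$
Since $2\rho\le n^8$, the rule $\phi(k\cdot x)=k\cdot y$ for $\|k\|_\infty\le\rho$ gives a well-defined map on $Z_\rho$. For $u\in Z_{\rho-n}$ and $b\in B_i$, it satisfies
$$\phi(u+b\cdot x)=\phi(u)+b\cdot y. \tag{7}$$

Let $T'$ be a track of density $d$ supporting $\mathcal F(y)$, and let $\delta>0$. Independently give each integer $c$ a uniform hash in $(0,1)$ and a uniform offset $\sigma(c)\in[\ell]$. Take $\ell$ so large that $\Pr[v+\sigma(c)\in T']\le d+\delta$ for each of the finitely many $v\in\phi(Z_\rho)$.

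For each integer $z$, let $c(z)$ be the element of $z+Z_\rho$ with the least hash. Install a pillar at $z$ if
$$\phi(z-c(z))+\sigma(c(z))\in T'.$$
This happens with probability at most $d+\delta$.

Call a position $t$ ***lucky*** if the element $c$ of least hash in $t+Z_{\rho+n}$ lies in $t+Z_{\rho-n}$. By (6), this has probability at least $1-n^{-3}$. Every wheel position $z=t+b\cdot x$ satisfies
$$t+Z_{\rho-n}\subseteq z+Z_\rho\subseteq t+Z_{\rho+n},$$
so at a lucky position all wheels have $c(z)=c$. By (7), the wheel at $z$ then rests on a pillar exactly when $b\cdot y+\phi(t-c)+\sigma(c)\in T'$. Since $T'$ supports $\mathcal F(y)$, this holds for some wheel of every car.

For each unlucky position, add a pillar under the rearmost wheel of each car. The resulting track supports $\mathcal F(x)$, and it contains any given integer with probability at most $d+\delta+m/n^3$. It is stationary and has a finite range of dependence, so its density almost surely equals that probability. This proves:

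**Lemma 3.1.** *For large $n$, if $y$ satisfies every short relation of $x$, then $\tau(\mathcal F(x))\le\tau(\mathcal F(y))+n^{-2}$.*

### 3.2 Evenly Spaced Cars

Suppose car $i$ is $\{0,d_i,\dots,(n-1)d_i\}$, where $d_i\ge1$, and suppose $m=o(\sqrt{n/\log n})$. If some prime $q\in[(1-\epsilon)n,n]$ divides none of the $d_i$, then $q\mathbb Z$ supports every car. But the spacings may be divisible by all such primes. In the spirit of Frank and Tardos [5], we replace them with smaller numbers that satisfy the same short relations.

The fleet is $\mathcal F(x)$ for $x=(d_1,\dots,d_m)$ and $B_i=\{je_i:j\in[n]\}$. Let $V\subseteq\mathbb Q^m$ be the space of vectors satisfying all short relations of $x$. By Cramer's rule, $V$ has a basis of integer vectors with entries of absolute value at most $m!\,n^{8m}\le n^{9m}$.

Since $x\in V$, for each $i$ some basis vector has a nonzero $i$-th entry $a_i$. The product of the $a_i$ has at most $18m^2=o(n/\log n)$ prime factors exceeding $\sqrt n$. So some prime $q\in[(1-\epsilon)n,n]$ divides none of the $a_i$.

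Let $y$ be a combination of the basis vectors with independent uniform coefficients in $[q]$. Each $y_i$ is divisible by $q$ with probability $1/q$. As $m<q$, there is an outcome in which none is. Then $q\mathbb Z$ supports $\mathcal F(y)$, and Lemma 3.1 gives $\tau(\mathcal F(x))\le1/q+n^{-2}$. We conclude:

**Theorem 3.2.** *Every fleet of $o(\sqrt{n/\log n})$ evenly spaced $n$-wheel cars, with arbitrary spacings, has $\tau=(1+o(1))/n$.*

We do not know whether this range of fleet sizes is best possible.

### 3.3 Too Many Price Lists

Let $m=\lceil(2+\epsilon)\log_2n\rceil$. Describe a fleet of $m$ cars with $n$ wheels each by the vector $x\in\mathbb Z^s$ of all $s=mn$ wheel positions. The sets $B_i$ then consist of unit vectors. By Lemma 3.1, if two fleets have the same short relations, their prices differ by at most $1/n$ on every $S$.

The short relations of $x$ are determined by any maximal linearly independent subset of them, since they are exactly the short integer vectors in its span. The number of possible sets of short relations is therefore at most
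$$(2n^8+1)^{s^2}=2^{O(n^2\log^3n)}.$$

Now consider functions $g$ that equal $1$ on sets of size less than $\lfloor m/2\rfloor$, equal $2$ on sets of size greater than $\lfloor m/2\rfloor$, and take either value on each remaining set. Every such function is a price list, and the number of them is
$$2^{\binom m{\lfloor m/2\rfloor}}\ge2^{n^{2+\epsilon}/(m+1)}.$$
Fleets with a given set of short relations can come within $1/3$ of at most one of these lists. So some list is approximated by no fleet.

**Theorem 3.3.** *For large $n$ and $m=\lceil(2+\epsilon)\log_2n\rceil$, there is a price list $g$ with values in $\{1,2\}$ such that every fleet of $m$ cars with $n$ wheels each has $|p(S)-g(S)|>1/3$ for some $S$.*

Together with Theorem 1.3, this shows that the largest $m$ for which all price lists bounded by a constant $K\ge2$ can be realized, to a fixed small accuracy, is $\Theta(\log n)$.

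## References

1. N. Alon, B. Bukh, and B. Sudakov. Discrete Kakeya-type problems and small bases. *Israel Journal of Mathematics*, 174:285–301, 2009.
2. B. Bollobás, S. Janson, and O. Riordan. On covering by translates of a set. *Random Structures & Algorithms*, 38:33–67, 2011.
3. A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29, 1997.
4. A. Drucker. Multitask efficiencies in the decision tree model. In *IEEE Conference on Computational Complexity*, 2009.
5. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.
6. D. Han and Y. Wang. Lattice tiling and the Weyl–Heisenberg frames. *Geometric and Functional Analysis*, 11:742–758, 2001.
7. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.
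8. W. Kuszmaul. Train tracks with gaps: Applying the probabilistic method to trains. In *10th International Conference on Fun with Algorithms*, LIPIcs 157, article 19. arXiv:2012.00589.
9. G. G. Lorentz. On a problem of additive number theory. *Proceedings of the American Mathematical Society*, 5:838–841, 1954.
10. D. J. Newman. Complements of finite sets of integers. *Michigan Mathematical Journal*, 14:481–486, 1967.
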